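# RISK SENSITIVE ADAPTIVE CONTROL FROM OBSERVED COSTS AT A NEARLY PARAMETRIC RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller must choose among $k$ control functions for a Markov process with an unknown parameter and a long run risk sensitive cost, and it observes only the running cost. For bounded, continuous, positive transition densities and any risk factor $\gamma>0$, a procedure that uses no constants of the model is shown to have expected loss at most $\varepsilon$ after time
$$k\varepsilon^{-2}\exp\big((2\chi+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)\big).$$
Here $\chi$ is the largest value of $\lambda(2\gamma)-2\lambda(\gamma)$, and $\lambda$ is the growth rate of the exponential cost. The procedure extrapolates short blocks of costs by a rational function. The bound, including the constant $2\chi$, is sharp for suitable small perturbations of every uncontrolled process of this kind with a nonconstant cost, once a noise coordinate is added to the state. The lower bound covers all procedures that fix a control function at a nonrandom time, even if they observe the state and know the parametric family.

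**AMS Subject Classification:** 93C40, 93E20, 62M05, 60J05.

**Key words and phrases:** Adaptive control, risk sensitive control, Fredholm determinant, Padé approximation, minimax rate.

## 1. INTRODUCTION

Consider a process $(X_n)$ on a locally compact, separable metric space $E$ with transition probabilities $P^{\alpha v}(x,dy)$. The control $v$ and the unknown parameter $\alpha$ range over compact metric spaces $U$ and $A$. For a bounded continuous cost $c\ge0$ and $\gamma>0$, let $\lambda_\alpha$ be the infimum over adapted controls of
$$\limsup_{n\to\infty}\frac1n\log E^\alpha_x\Big[\exp\Big(\sum_{i=0}^{n-1}\gamma c(X_i,v_i)\Big)\Big].\tag{1}$$
A *control function* is a Borel map $u\colon E\to U$, and $\lambda^u_\alpha$ is the value of (1) for $v_i=u(X_i)$. A *procedure with learning time* $T$ uses adapted controls up to the nonrandom time $T$, then selects a control function $\hat u$ and keeps it. Duncan, Pasik-Duncan and Stettner [6] constructed procedures such that
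$$E^\alpha_x[\lambda^{\hat u}_\alpha]\le\lambda_\alpha+\varepsilon\quad\text{for all }\alpha\in A.\tag{2}$$
By Lemma 1 below, this is the form that their criterion takes for such procedures. They assume a bounded, continuous, positive transition density together with either bounded density ratios or a small risk factor. One of their two procedures tries a finite family of control functions and looks only at the costs incurred. This suggests the question studied here:

*How long must a controller that sees only its costs experiment, and can observation of the state be relied on to shorten this time?*

Let $\bar\lambda^u_\alpha$ be defined as $\lambda^u_\alpha$ with $2\gamma$ in place of $\gamma$, and put
$$\chi^u_\alpha=\bar\lambda^u_\alpha-2\lambda^u_\alpha\in[0,\gamma\|c\|],\qquad \chi^*=\sup_{\alpha,u}\chi^u_\alpha .$$
Assuming only a bounded, continuous, positive density, we show that (2) is achieved from the costs alone with
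$$T=k\,\varepsilon^{-2}\exp\Big((2\chi^*+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),\tag{3}$$
where $k$ is the size of a given $(\varepsilon/2)$-optimal family of control functions. Thus the time per control function has exponent 2 for every risk factor. We also construct problems in which no procedure improves on the factor $k$, the correction term or its constant. They can be placed arbitrarily close to any uncontrolled process with such a density and a nonconstant cost, after a noise coordinate is added to its state.

No bound on $T$ is stated in [6]. The procedure there averages exponentiated costs over blocks of length $N$ of order $1/\varepsilon$. This is the block estimator of a scaled cumulant generating function, studied in [4], [5] and [13]. Its relative variance grows like $e^{\chi N}$, so a second moment analysis gives a time exponential in $1/\varepsilon$. A ratio of two such averages has geometrically small bias, and the same analysis then gives a power of $1/\varepsilon$ larger than 2. Hu and Wager [10] proved that a trade-off of this last kind is minimax for off-policy evaluation under mixing and overlap assumptions. In our problem the boundedness of the density allows it to be avoided. Methods that learn an eigenfunction, such as [2], require the state to be observed.

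Several ideas are borrowed. Determinants give superexponentially convergent algorithms for known transfer operators [12]. Padé approximation and the extrapolation of entire functions from noisy data are treated in [9] and [1]. For transition operators of finite rank, Sekhari et al. [14] extrapolate expected rewards by a linear recursion, and they obtain lower bounds by concealing a latent state among many observations. The elimination of control functions follows [8], and the reduction to two states in Section 5 is in the spirit of [11]. To our knowledge, the rate (3) and its optimality are new.

Section 2 represents the generating function of the exponential costs as a quotient of entire functions. Section 3 gives the procedure and Section 4 the lower bound. Both are written for transition operators in a Schatten class of order $q\le2$, in which case $2\chi^*$ in (3) becomes $q\chi^*$. Section 5 finds the worst case constant under the density ratio assumption of [6].

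## 2. CONTROLLED PROCESSES WITH BOUNDED TRANSITION DENSITIES

Let $P^{\alpha v}(x,dy)=p(x,y,\alpha,v)\,\eta(dy)$ for a probability measure $\eta$, and let $P^{\alpha u}$ be the kernel given by a control function $u$. For $0<q\le2$, let $\|\cdot\|_{(q)}$ denote the $\ell^q$ (quasi)norm of the singular values of an operator on $L^2(\eta)$. We use the following assumptions, the first two of which come from [6].

(A1) The density $p$ is continuous, bounded and positive.

(A2) $p(x,y,\alpha,v)\le K\,p(x',y,\alpha,v')$ for all values of the arguments.

(S$_q$) $\sup_{\alpha,u}\|P^{\alpha u}\|_{(q)}<\infty$.

**Remark.** A bounded kernel is Hilbert–Schmidt, so (A1) implies (S$_2$). Hence for $q=2$ Sections 2–4 need only (A1). Smoothness gives smaller $q$. If $E$ is the $d$-torus, $\eta$ is Lebesgue measure and the functions $p(x,\cdot,\alpha,v)$ are bounded in the Sobolev space $H^\beta$, then $P^{\alpha u}$ is a Hilbert–Schmidt operator composed with the Bessel potential of order $\beta$. So (S$_q$) holds for $q>2d/(d+2\beta)$. Assumption (A2) appears only in Section 5.

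Put $b=e^{\gamma\|c\|}$ and $M=\sup p$. Choose a compact $S\subset E$ with $bM\eta(S^c)\le1/2$, and let $\delta>0$ be the minimum of $p$ on $S\times S\times A\times U$. In Sections 2 and 3, the constants $C$ and $\theta\in(0,1)$ and all $o(\cdot)$ terms depend only on $b,M,\delta,q$ and the bound in (S$_q$). The value of $C$ may change from line to line. For fixed $\alpha$ and $u$ write
$$P=P^{\alpha u},\quad w(x)=e^{\gamma c(x,u(x))},\quad Lf=wPf,\quad z=e^{\lambda^u_\alpha},\quad \bar z=e^{\bar\lambda^u_\alpha}.$$
Then $1\le w\le b$ and $1\le z^2\le\bar z\le b^2$.

The first lemma provides, under (A1) alone, estimates of the type used in [3] and [6].

**LEMMA 1.** *Assume* (A1). *Then*
$$C^{-1}z^n\le L^n1\le Cz^n .\tag{4}$$
*There are a function $h$ and a measure $\mu$ with $C^{-1}\le h\le C$, $\mu\ge C^{-1}\eta(\cdot\cap S)$, $Lh=zh$, $\mu L=z\mu$ and $\mu(h)=1$. The kernel $P$ has an invariant probability $\pi\le M\eta$, and for bounded $f$*
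$$|z^{-n}L^nf-\mu(f)h|+|P^nf-\pi(f)|\le C\theta^n\sup|f|.\tag{5}$$

**Proof.** Let $f_n=L^n1$, $s_n=\sup f_n$, $i_n=\inf f_n$ and $m_n=\int_Sf_n\,d\eta$. Since $P(x,S)\ge1/2$,
$$s_{n+1}\le bMm_n+\tfrac12s_n,\qquad i_{n+2}\ge\tfrac12\delta m_n,\qquad i_{n+1}\ge i_n\ge1.$$
By induction $s_n\le Ci_{n+1}$, and hence $s_{n+1}\le bs_n\le Ci_{n+1}$. The sequence $(s_n)$ is submultiplicative and $(i_n)$ is supermultiplicative. Therefore $i_n\le z^n\le s_n$, which gives (4).

By Fatou's lemma, $f=\liminf z^{-n}f_n$ satisfies $Lf\le zf$. So $z^{-n}L^nf$ decreases to an eigenfunction $h$, which has the stated bounds by (4). The squares of the Markov kernels $P$ and $f\mapsto L(hf)/(zh)$ dominate $C^{-1}\eta(\cdot\cap S)$. Doeblin's theorem gives the remaining assertions, with $h\mu$ the invariant probability of the second kernel. ∎

**COROLLARY 1.** *Assume* (A1). *For every $\varepsilon>0$ there is a finite $\varepsilon$-optimal family, that is, control functions $u_1,\dots,u_k$ with $\min_j\lambda^{u_j}_\alpha\le\lambda_\alpha+\varepsilon$ for all $\alpha$.*

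**Proof.** The proof of (4) applies to the operator $\mathcal Tf(x)=\min_ve^{\gamma c(x,v)}P^{\alpha v}f(x)$. It gives $z_*$ with $C^{-1}z_*^n\le\mathcal T^n1\le Cz_*^n$, and $\lambda_\alpha\ge\log z_*$ by dynamic programming.

Put $\zeta=(\sup\mathcal T^n1)^{1/n}$ and $f=\min_{0\le j<n}\zeta^{-j}\mathcal T^j1$. Then $\mathcal Tf\le\zeta f$, so a Borel minimizer $u$ in $\mathcal Tf$ has $\lambda^u_\alpha\le\log\zeta\le\log z_*+C/n$. Thus $\lambda_\alpha=\log z_*=\inf_u\lambda^u_\alpha$.

The functions $\lambda_\alpha$ and $\lambda^u_\alpha$ are uniform limits of $n^{-1}\log\mathcal T^n1(x)$ and $n^{-1}\log L^n1(x)$. These are continuous in $\alpha$ by dominated convergence. Hence the sets $\{\alpha:\lambda_\alpha^u<\lambda_\alpha+\varepsilon\}$ form an open cover of the compact space $A$. ∎

Define
$$Z_j=\pi(L^j1),\qquad F(t)=\sum_{j\ge0}Z_jt^j,\qquad t_0=1/z.$$
By (4), $F$ has radius of convergence $t_0$.

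We use the inequalities of Weyl and Carleman ([7], Sections XI.6 and XI.9) in the following form. Let $\|L\|_{(q)}<\infty$, and let $\zeta_i$ be the nonzero eigenvalues of $L$ with their algebraic multiplicities. Then $\sum|\zeta_i|^q\le\|L\|_{(q)}^q$. Put
$$D_0(t)=\prod(1-t\zeta_i)\ \text{ if }q\le1,\qquad D_0(t)=\prod(1-t\zeta_i)e^{t\zeta_i}\ \text{ if }1<q\le2.$$
Then $D_0(t)$ and $D_0(t)(I-tL)^{-1}$ are entire, and both are bounded in norm by $\exp\big(C_q(1+|t|^q\|L\|_{(q)}^q)\big)$.

**LEMMA 2.** *Assume* (A1) *and* (S$_q$). *There are entire functions $D$ and $G$ with real Taylor coefficients such that $G=DF$ near zero, $D(t_0)=0$, $G(t_0)=2$, and*
$$|D(t)|+|G(t)|\le Ce^{C|t|^q}\quad\text{for all }t,\tag{6}$$
$$|D(t)|\ge C^{-1}|t-t_0|\quad\text{for }|t-t_0|\le C^{-1}.\tag{7}$$

**Proof.** We have $\|L\|_{(q)}\le b\|P\|_{(q)}$ and $F(t)=\pi((I-tL)^{-1}1)$, where $\pi\le M\eta$. So $D_0$ and $G_0=D_0F$ are entire and satisfy (6). They are real on the real axis because $L$ is real.

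Since $L$ maps $L^2(\eta)$ boundedly into the bounded functions, $z^{-n}L^n$ converges at rate $\theta^n$ to a rank one projection on $L^2(\eta)$, by (5). Thus $z$ is an algebraically simple eigenvalue, and all other eigenvalues have modulus at most $\theta z$. At $t_0$, each factor of $D_0$ that belongs to another eigenvalue has modulus at least $\exp(-C|\zeta_i|^q)$. Hence $|D_0'(t_0)|\ge C^{-1}$.

By (4),
$$|G_0(t_0)|=|D_0'(t_0)|\lim_{t\uparrow t_0}(t_0-t)F(t)\ge C^{-1}.$$
Multiply $D_0$ and $G_0$ by $2/G_0(t_0)$. Then (7) follows from Taylor's formula, since (6) bounds $D''$ near $t_0$. ∎

## 3. ADAPTIVE CONTROL BY EXTRAPOLATION OF THE OBSERVED COST

For a power series $f=\sum f_jt^j$, let $[f]_N$ be its part of degree at most $N$. The norms $\|f\|_r=\sum|f_j|r^j$ are submultiplicative. Put
$$\Delta_n(y)=n^{-1/2}\exp\Big(\frac{y\log n}{\log\log n}\Big).$$
Given a large integer $n$, let $N\ge3$ be the least integer such that $R=(N/\log N)^{1/q}$ satisfies $R^N\ge\sqrt n$. Put $B=\exp(N/\sqrt{\log N})$. Then
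$$N\sim\frac q2\cdot\frac{\log n}{\log\log n},\qquad B=e^{o(N)},\qquad R^q=o(\log B).\tag{8}$$

A control function $u$ is evaluated in three steps.

1. Use $u$ for $n$ units of time and record $W_i=e^{\gamma c(X_i,u(X_i))}$ for $0\le i<n$.

2. Put $\hat Z_0=1$ and compute
$$\hat Z_j=\frac1{n-N}\sum_{i=0}^{n-N-1}W_i\cdots W_{i+j-1}\quad(1\le j\le N),\qquad\hat F(t)=\sum_{j=0}^N\hat Z_jt^j,\qquad\tilde t=\hat Z_N^{-1/N}.$$

3. Consider numbers $\tau\in(0,1]$ and real polynomials $d$ of degree at most $N$, and write $g=[d\hat F]_N$. Minimize $\|g\|_R$ subject to
$$|\log(\tau/\tilde t)|\le N^{-1/2},\qquad d(\tau)=0,\qquad g(\tau)\ge1,\qquad\|d\|_R\le B.\tag{9}$$
The set defined by (9) is compact. Let $(\hat\tau,\hat d,\hat g)$ be a measurably chosen minimizer, or put $\hat\tau=\tilde t$ if the set is empty. The estimate is $\hat\lambda_n=-\log\hat\tau$.

For fixed $\tau$, step 3 is a linear program of size $O(N)$. When $q=2$, the steps use only $n$, $\gamma$ and the observed costs.

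Put $\rho=\bar z^{-1/2}\le t_0$, and measure the sampling error by $\nu=\|[\hat F-F]_N\|_\rho$.

**LEMMA 3.** *Assume* (A1). *For every initial state $x$, $E_x[\nu^2]\le CN^3/n$.*

**Proof.** Fix $1\le j\le N$ and let $Y_i=W_i\cdots W_{i+j-1}-Z_j$. By (4) for $\gamma$ and for $2\gamma$, we have $E_x|Y_i|\le Cz^j$ and $E_xY_i^2\le C\bar z^j$. For $l\ge i+j$, (4) and (5) give
$$|E_x[Y_l\mid X_0,\dots,X_{i+j}]|=|P^{l-i-j}L^j1(X_{i+j})-Z_j|\le C\theta^{l-i-j}z^j.$$
Since $z^2\le\bar z$, summing $E_x[Y_iY_l]$ gives $E_x(\hat Z_j-Z_j)^2\le CN\bar z^j/n$. Minkowski's inequality completes the proof. ∎

**PROPOSITION 1.** *Assume* (A1) *and* (S$_q$). *Then, uniformly in $\alpha$, $u$ and $x$,*
$$E^\alpha_x|\hat\lambda_n-\lambda^u_\alpha|\le\Delta_n\big(q\chi^u_\alpha/4+o(1)\big).$$

**Proof.** We always have $|\hat\lambda_n-\lambda^u_\alpha|\le\log b+1$. By Lemma 3, the event $\nu>n^{-1/4}$ therefore contributes at most $CN^3n^{-1/2}$ to the expectation. From now on let $\nu\le n^{-1/4}$ and let $n$ be large.

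For any series $f$ and $r\ge\rho$,
$$\|[f(\hat F-F)]_N\|_r\le(r/\rho)^N\|f\|_\rho\,\nu\le(r/\rho)^N\|f\|_R\,\nu.\tag{10}$$
Also $|\hat Z_N-Z_N|\le b^Nn^{-1/4}\to0$, so (4) gives $|\log(\tilde t/t_0)|\le C/N$.

First we show that (9) is feasible. Write $D=(1-zt)D_1$ and put $d^*=(1-zt)[D_1]_{N-1}$. By (6), (8) and Cauchy's estimates on $|t|=2R$, each of $D$, $D_1$, $G$ and $d^*$ has $\|\cdot\|_R\le B$. If $D_{1,N}$ is the coefficient of $t^N$ in $D_1$, then
$$g^*:=[d^*\hat F]_N=[G]_N-D_{1,N}t^N+[d^*(\hat F-F)]_N.$$
By (10),
$$|g^*(t_0)-2|\le2BR^{-N}+Bb^N\nu\le1.$$
So $(t_0,d^*)$ satisfies (9). By minimality and (10),
$$\|\hat g\|_R\le\|g^*\|_R\le2B+B(R/\rho)^N\nu.\tag{11}$$

Now consider the entire function $V=\hat dG-D\hat g$. Its part of low degree is $[V]_N=[\hat dD(F-\hat F)]_N$. Let $r=\max(\hat\tau,t_0)$, so that $\rho\le r\le1$ and $r\le t_0e^{2/\sqrt N}$. By (10) and (11),
$$|V(\hat\tau)|\le\|[V]_N\|_r+(r/R)^N\|V\|_R\le3B^2\big((r/\rho)^N\nu+R^{-N}\big).$$
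On the other hand, (9) and (7) give
$$|V(\hat\tau)|=|D(\hat\tau)|\,\hat g(\hat\tau)\ge C^{-1}|\hat\tau-t_0|.$$
Since $t_0/\rho=\exp(\chi^u_\alpha/2)$, it follows that
$$|\hat\lambda_n-\lambda^u_\alpha|\le e^{o(N)}\big(e^{N\chi^u_\alpha/2}\nu+n^{-1/2}\big).$$
Take expectations and use Lemma 3 and (8). ∎

Given control functions $u_1,\dots,u_k$ and a time $T=km$, two more steps complete the procedure.

4. In round $l=1,2,\dots$, evaluate each remaining control function by steps 1–3 with $n_l=\lfloor m(3/2)^l/12\rfloor$. If $k_l$ functions remain, keep the $\lceil k_l/2\rceil$ with the smallest estimates.

5. When only one function remains, call it $\hat u$ and use it from then on.

**THEOREM 1.** *Assume* (A1) *and* (S$_q$), *the latter being automatic for $q=2$. Steps* 1–5 *select $\hat u$ by time $T=km$. As $m\to\infty$,*
$$E^\alpha_x[\lambda_\alpha^{\hat u}]-\min_j\lambda^{u_j}_\alpha\le\Delta_m\Big(\frac q4\max_j\chi^{u_j}_\alpha+o(1)\Big),\tag{12}$$
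*uniformly in $\alpha$, $x$, $k$ and $u_1,\dots,u_k$.*

**Proof.** While $k_l\ge2$, we have $k_l=\lceil k2^{1-l}\rceil\le k2^{2-l}$. The time used is therefore at most $\frac13km\sum_{l\ge1}(3/4)^l=km$.

Let $e_j$ be the absolute error in the estimate for $u_j$ in round $l$, and let $u_{j^*}$ be the best function entering that round. If $u_{j^*}$ is discarded, every survivor satisfies $\lambda_\alpha^{u_j}\le\lambda_\alpha^{u_{j^*}}+e_{j^*}+e_j$. Averaging over the survivors shows that the least remaining cost increases by at most $e_{j^*}+(2/k_l)\sum_je_j$.

Proposition 1 holds for every initial state, so it applies conditionally on the past. Hence the left side of (12) is at most $3\sum_l\Delta_{n_l}(y)$, where $y=\frac q4\max_j\chi_\alpha^{u_j}+o(1)$. Since $n^{1/4}\Delta_n(y)$ decreases for large $n$, this sum is at most $C\Delta_m(y)$. The constant is absorbed by the $o(1)$ term. ∎

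**COROLLARY 2.** *Assume* (A1) *and* (S$_q$), *and apply steps* 1–5 *to an $(\varepsilon/2)$-optimal family of size $k$. Then* (2) *holds with*
$$T=k\,\varepsilon^{-2}\exp\big((q\chi^*+o(1))\,\ell/\log\ell\big),\qquad\ell=\log(1/\varepsilon).$$
*In particular,* (A1) *alone gives* (3).

**Proof.** Such a family exists by Corollary 1. If $m=\varepsilon^{-2}\exp(y'\ell/\log\ell)$, then
$$\Delta_m(y)=\varepsilon\exp\big((2y-y'/2+o(1))\,\ell/\log\ell\big).\tag{13}$$
So for any fixed $y'>q\chi^*$, the right side of (12) is eventually less than $\varepsilon/2$. ∎

## 4. A LOWER BOUND FOR PROCEDURES THAT OBSERVE THE STATE

Let $Q(x,dy)=p_0(x,y)\eta_0(dy)$ be an uncontrolled kernel on a space $E_0$, satisfying (A1) and (S$_q$). Let $c_0\ge0$ be a bounded continuous cost that is not $\eta_0$-a.e. constant. In this section $w,z,\bar z,h,\mu$ and $\chi$ refer to $(Q,c_0)$. Constants and $o(\cdot)$ terms depend only on this process, $\gamma$ and $q$.

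**LEMMA 4.** *We have $\chi>0$. Moreover, $\psi=Q(h^2)-(Qh)^2$ satisfies $\inf Q\psi>0$.*

**Proof.** Let $\bar h$ be the eigenfunction for $2\gamma$. If $h$ or $\bar h$ were a.e. constant, its eigenvalue equation would make $w$ a.e. constant. Since $p_0>0$, it follows that $\psi>0$ and $wQ\sqrt{\bar h}<\sqrt{\bar z\bar h}$ everywhere. Integrating the second inequality against $\mu$ gives $z^2<\bar z$.

For small $\epsilon>0$ and all $x$, we have $Q(x,\{\psi<\epsilon\})\le\eta_0(\psi<\epsilon)\sup p_0\le1/2$. Hence $Q\psi\ge\epsilon/2$. ∎

We construct a perturbation in which one control emits a weak signal. The signal is multiplied by successive values of $w$, and it affects the costs only after a delay of $N$ steps.

For a large integer $m$, now let $N$ be the largest integer such that $\kappa=N^{-1/q}/\log N$ satisfies $\kappa^{-N}\le\sqrt m$. Put
$$s=s_0\,m^{-1/2}\kappa^{-N}\bar z^{-N/2},$$
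where the constant $s_0>0$ is chosen in Lemma 6. Then $N\sim\frac q2\log m/\log\log m$. Also $s\to0$, because $\bar z>1$.

Let $\Xi=\{\pm1\}^d$ with $N<2^d\le2N$. There are functions $e_1,\dots,e_N\colon\Xi\to\{\pm1\}$, orthonormal and of mean zero under the uniform law, such that
$$\max_{\xi,\xi'}\Big|\sum_{l<N}e_l(\xi)e_{l+1}(\xi')\Big|\le4\sqrt{N\log N}.\tag{14}$$
To see this, multiply $N$ distinct nonconstant characters by independent random signs. The products of consecutive signs are independent, so by Hoeffding's inequality (14) fails with probability at most $4N^2\cdot2N^{-8}<1$.

Fix $k\ge2$ and let $U=\{1,\dots,k\}$. Put $\phi(x,y)=h(y)-Qh(x)$. This function is bounded and continuous, and its $Q(x,\cdot)$-mean is zero. For $a,v\in U$ let
$$\Psi^{av}(x,\xi;y,\xi')=-s\,1_{\{v=a\}}e_1(\xi')+\kappa w(y)\sum_{l<N}e_l(\xi)e_{l+1}(\xi')+\kappa e_N(\xi)\phi(x,y).$$
By (14) and $q\le2$, $\sup|\Psi^{av}|\to0$ as $m\to\infty$.

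The state space is $E=E_0\times\Omega$, where $\Omega=\{\pm1\}^{\mathbb N}$. The measure $\eta$ is the product of $\eta_0$ and the fair coin measure, and the cost is $c_0$. Choose $J\ge d$ such that
$$2^{km+1}(km+1)^22^{-J}\le1/16.\tag{15}$$
Let $A_m$ be the finite set of triples $(m,a,\varphi)$, where $a\in U$ and $\varphi\colon\Omega\to\Xi$ depends on the first $J$ coordinates and takes all its values with equal probability. For $\alpha=(m,a,\varphi)$ put
$$p\big((x,\omega),(y,\omega'),\alpha,v\big)=p_0(x,y)\big[1+\Psi^{av}(x,\varphi(\omega);y,\varphi(\omega'))\big].\tag{16}$$
This is a probability density. Let $A=\{\infty\}\cup\bigcup_{m\ge m_0}A_m$ be the one-point compactification of the discrete union, with $p=p_0$ at $\alpha=\infty$. Take $m_0$ large, so that in particular $|\Psi^{av}|\le1/2$.

Assumption (A1) holds because $\Psi^{av}\to0$ uniformly. To check (S$_q$), note that each of the four terms in (16) is, up to bounded multiplication operators, a sum of at most two tensor products of $Q$ with an operator on $L^2(\Omega)$. That operator either has rank one and norm at most 1, or has $N-1$ nonzero singular values equal to $\kappa\le N^{-1/q}$.

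Since $p_0/2\le p\le3p_0/2$, Lemma 1 applies with a set $S$ and constants that do not depend on $k$ or $m$. Write $\bar\eta=\eta(\cdot\mid S)$.

**LEMMA 5.** *Let $\alpha=(m,a,\varphi)$ with $m$ large. Then the constant control $a$ is optimal. With $\Theta_m=C^{-1}m^{-1/2}e^{\chi N/2}$ for a suitable $C$,*
$$\log z-\lambda_\alpha\ge\Theta_m,\qquad\lambda^u_\alpha-\lambda_\alpha\ge\Theta_m\,\bar\eta(u\ne a)\quad\text{for every control function }u.$$

**Proof.** Let $z'$ and $H$ be the eigenvalue and eigenfunction that Lemma 1 gives for the constant control $a$. By (16),
$$H(x,\omega)=h_0(x)+\sum_{l=1}^Nh_l(x)e_l(\varphi(\omega)),$$
where $C^{-1}\le h_0\le C$ and $|h_l|\le C$. Comparing coefficients gives
$$z'h_0=wQh_0-s\,wQh_1,\qquad z'h_l=\kappa wQ(wh_{l+1})\quad(1\le l<N),\tag{17}$$
$$z'h_N(x)=\kappa w(x)\int\phi(x,y)h_0(y)\,Q(x,dy).$$
Integrating the first equation against $\mu$ yields
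$$(z-z')\mu(h_0)=s\,\mu(wQh_1).\tag{18}$$
So $z'=z+O(s)$, and $h_0=z^{-j}(wQ)^jh_0+O(js)$ for every $j$. By (5), $h_0=\mu(h_0)h+o(1)$ uniformly. Hence
$$z'h_N=\kappa w\big(\mu(h_0)\psi+o(1)\big).$$
Lemma 4 and (17) now give $h_{N-1}\ge\kappa^2/C$. Using (4) for $2\gamma$, we obtain
$$h_1=(\kappa/z')^{N-2}w^{-1}(w^2Q)^{N-2}(wh_{N-1})\ge C^{-1}(\kappa\bar z/z')^N.$$
In particular $h_1>0$, so $z'<z$ by (18). Therefore
$$s\inf h_1\ge C^{-1}s(\kappa\bar z/z)^N=C^{-1}s_0\,m^{-1/2}e^{\chi N/2}.\tag{19}$$

For any control function $u$,
$$wP^{\alpha u}H=z'H+s\,1_{\{u\ne a\}}\,wQh_1.$$
Integrate this against the eigenmeasure of $wP^{\alpha u}$ from Lemma 1. The result is
$$e^{\lambda^u_\alpha}-z'\ge C^{-1}s\,(\inf h_1)\,\bar\eta(u\ne a).$$
Since $\lambda_\alpha=\inf_u\lambda^u_\alpha$, it follows that $\lambda_\alpha=\log z'$. All the eigenvalues lie in $[1,b]$, so both assertions follow from this inequality, (18) and (19). ∎

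Fix an initial state and a procedure with learning time $T\le km$. Let $\mathbb P_\infty$ be the law of $(X_0,\dots,X_T)$ for $\alpha=\infty$. Let $\mathbb P_a$ be the average over $\varphi$ of its laws for $\alpha=(m,a,\varphi)$.

**LEMMA 6.** *If $s_0$ is small enough, there are random variables $\Lambda^a\ge0$ such that*
$$\mathbb E_\infty\Big|\frac{d\mathbb P_a}{d\mathbb P_\infty}-\Lambda^a\Big|\le\frac1{16},\qquad\sum_{a=1}^k\mathbb P_\infty(\Lambda^a<1/2)\le\frac T{4m}.$$

**Proof.** Write $X_i=(x_i,\omega_i)$. The likelihood ratio for $(m,a,\varphi)$ is
$$\prod_{i<T}\big[1+\Psi^{av_i}(x_i,\xi_i;x_{i+1},\xi_{i+1})\big]\in[0,2^T],\tag{20}$$
evaluated at $\xi_i=\varphi(\omega_i)$. The controls $v_i$ are functions of the observed path. Define $\Lambda^a$ as the average of (20) over independent uniform $\xi_0,\dots,\xi_T$.

Outside an event of $\mathbb P_\infty$-probability at most $(T+1)^22^{-J}$, the $\omega_i$ have distinct initial segments of length $J$. For such a path and a uniformly chosen $\varphi$, the values $\varphi(\omega_i)$ are a sample without replacement from an urn of size $2^J$. Its law is within $(T+1)^22^{-J}$, in total variation, of a sample with replacement. With (15), this proves the first assertion.

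Next take the product of the first $n$ factors in (20) and average it over $\xi_0,\dots,\xi_{n-1}$. The result has the form $\Lambda_n+\sum_l\Lambda_{n,l}e_l(\xi_n)$. Here $\Lambda_0=1$, $\Lambda_{0,l}=0$, $\Lambda_T=\Lambda^a$, and orthonormality gives
$$\Lambda_{n+1,1}=-s1_{\{v_n=a\}}\Lambda_n,\qquad\Lambda_{n+1,l+1}=\kappa w(x_{n+1})\Lambda_{n,l},\qquad\Lambda_{n+1}=\Lambda_n+\kappa\phi(x_n,x_{n+1})\Lambda_{n,N}.$$
Thus $\Lambda_{n+1}=\Lambda_n$ for $n<N$, while for $n\ge N$
$$\Lambda_{n+1}-\Lambda_n=-s\kappa^N1_{\{v_{n-N}=a\}}\Lambda_{n-N}\,w(x_{n-N+2})\cdots w(x_n)\,\phi(x_n,x_{n+1}).$$
Under $\mathbb P_\infty$ the process $(x_n)$ has kernel $Q$ whatever the controls are. So $(\Lambda_n)$ is a martingale.

Let $\sigma$ be the first time at which $|\Lambda_n-1|>1/2$. Bound $1_{\{\sigma>n\}}$ by $1_{\{\sigma>n-N\}}$, condition at time $n-N$, and use (4) for $2\gamma$. This gives
$$\mathbb E_\infty[(\Lambda_{n+1}-\Lambda_n)^2;\ \sigma>n]\le C_1s^2\kappa^{2N}\bar z^N\,\mathbb P_\infty(v_{n-N}=a)=\frac{C_1s_0^2}m\,\mathbb P_\infty(v_{n-N}=a),$$
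with $C_1$ independent of $s_0$. Consequently
$$\mathbb P_\infty(\Lambda^a<1/2)\le4\,\mathbb E_\infty(\Lambda_{T\wedge\sigma}-1)^2\le\frac{4C_1s_0^2}m\sum_{i<T}\mathbb P_\infty(v_i=a).$$
Sum over $a$ and choose $s_0$ with $16C_1s_0^2\le1$. ∎

**THEOREM 2.** *Let $Q$ satisfy* (A1) *and* (S$_q$), *let $c_0$ not be a.e. constant, and let $k\ge2$. For $m_0$ large, the problem* (16) *satisfies* (A1) *and* (S$_q$) *and has the following properties, with $o(1)$ uniform in $k$.*

(i) *For each $\alpha$, one of the $k$ constant controls is optimal. As $m\to\infty$, $p/p_0\to1$ and $\chi^u_\alpha\to\chi>0$, uniformly in $\alpha\in A_m$ and $u$.*

(ii) *Every procedure with learning time $T\le km$, which may observe the state and know the family* (16), *satisfies*
$$\max_{\alpha\in A_m}\big(E^\alpha_x[\lambda_\alpha^{\hat u}]-\lambda_\alpha\big)\ge\Delta_m\big(q\chi/4-o(1)\big).$$

(iii) *Under the constant control $u\equiv1$, every estimator $\hat\lambda$ based on $X_0,\dots,X_m$ satisfies*
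$$\max_{\alpha\in A_m\cup\{\infty\}}E^\alpha_x|\hat\lambda-\lambda^u_\alpha|\ge\Delta_m\big(q\chi/4-o(1)\big).$$

**Proof.** Multiplying a density by a factor $1+o(1)$ changes $\lambda^u_\alpha$ and $\bar\lambda^u_\alpha$ by $o(1)$. Together with Lemmas 4 and 5, this gives (i).

For (ii), use $\sum_a\bar\eta(\hat u\ne a)=k-1$ and Lemma 6:
$$\frac1k\sum_a\mathbb E_a\,\bar\eta(\hat u\ne a)\ge\frac1{2k}\sum_a\mathbb E_\infty[\bar\eta(\hat u\ne a);\ \Lambda^a\ge\tfrac12]-\frac1{16}\ge\frac12\Big(1-\frac1k-\frac14\Big)-\frac1{16}\ge\frac1{16}.$$
By Lemma 5, the average loss over $A_m$ is at least $\Theta_m/16=\Delta_m(q\chi/4-o(1))$.

For (iii), let $\Gamma=\{\hat\lambda>\log z-\Theta_m/2\}$. Lemma 6 with $T=m$ gives
$$\mathbb P_\infty(\Gamma^c)+\mathbb P_1(\Gamma)\ge\tfrac12\mathbb P_\infty(\Lambda^1\ge\tfrac12)-\tfrac1{16}\ge\tfrac5{16}.$$
The error is at least $\Theta_m/2$ on $\Gamma^c$ when $\alpha=\infty$. By Lemma 5, the same is true on $\Gamma$ when $\alpha=(m,1,\varphi)$. This proves (iii). ∎

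Parts (ii) and (iii) match Theorem 1 and Proposition 1. By (13), in this one problem (2) requires
$$T\ge k\varepsilon^{-2}\exp\big((q\chi-o(1))\,\ell/\log\ell\big)\quad\text{as }\varepsilon\to0.$$
In particular, $\varepsilon^{-2}$ times a power of $\log(1/\varepsilon)$ does not suffice.

## 5. THE WORST CASE UNDER BOUNDED DENSITY RATIOS

Fix $K>1$ and $\gamma>0$, and put $b=e^\gamma$. Let $\mathscr C_K$ be the class of problems that satisfy (A1), (A2) and $0\le c\le1$. Let $r_a(y)$ be the spectral radius of
$$\mathsf M_a(y)=\begin{pmatrix}1-a_0&a_0y\\1-a_1&a_1y\end{pmatrix}.$$
Define $\chi_K$ as the maximum of $\log\big(r_a(b^2)/r_a(b)^2\big)$ over the set
$$0\le a_0\le a_1\le1,\qquad a_1\le Ka_0,\qquad1-a_0\le K(1-a_1).\tag{21}$$

**LEMMA 7.** *For every problem in $\mathscr C_K$, $\chi^u_\alpha\le\chi_K$ for all $\alpha$ and $u$.*

**Proof.** Let $g=Ph$, $g_0=\inf g$ and $g_1=\sup g$. Then $h=wg/z$ takes values in $[h_-,h_+]=[g_0/z,\,bg_1/z]$. Put $f=(h-h_-)/(h_+-h_-)$, so that $0\le f\le1$. The numbers $a_i=(g_i-h_-)/(h_+-h_-)$ are the infimum and supremum of $Pf$, and so they satisfy (21) by (A2). The positive vector $(g_0,g_1)$ is an eigenvector of $\mathsf M_a(b)$ with eigenvalue $z$. Hence $r_a(b)=z$.

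If $a_0=0$ or $a_1=1$, then $a_0=a_1$. In that case $f$, $g$ and therefore $w$ are a.e. constant, and $\chi^u_\alpha=0$.

Otherwise let $Z=r_a(b^2)\in[z,bz]$. The matrix $\mathsf M_a(b^2)$ is positive and preserves nondecreasing positive vectors, so its Perron vector satisfies $0<G_0\le G_1$. Let $\Phi$ be the affine function with $\Phi(h_-)=G_0/Z$ and $\Phi(h_+)=b^2G_1/Z$. It is positive and increasing on $[h_-,h_+]$, and $\Phi(g_i)=G_i$. We claim that
$$y^2\Phi(t)\le Z\,\Phi(yt/z)\quad\text{for }1\le y\le b,\ g_0\le t\le g_1.$$
For $y=1$ there is equality at $t=g_0$, and the slope of the right side is at least that of the left because $Z\ge z$. For $y=b$ there is equality at $t=g_1$, and the slopes compare in the opposite way because $Z\le bz$. Convexity in $y$ gives the remaining cases.

Therefore $w^2P\Phi(h)=w^2\Phi(g)\le Z\Phi(h)$, and so $\bar z\le Z$. ∎

**THEOREM 3.** *Uniformly over $\mathscr C_K$, steps* 1–5 *with $q=2$, applied to an $(\varepsilon/2)$-optimal family of size $k$, achieve* (2) *with*
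$$T=k\,\varepsilon^{-2}\exp\Big((2\chi_K+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$
*Conversely, let $k\ge2$ and $\chi'<\chi_K$. There is a problem in $\mathscr C_K$, with an optimal family of size $k$, in which for all small $\varepsilon$ every procedure satisfying* (2) *has*
$$T\ge k\,\varepsilon^{-2}\exp\Big(2\chi'\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$

**Proof.** For fixed $\alpha$ and $u$, replace $\eta$ by one of the measures $P^{\alpha u}(x,\cdot)$. The density then lies in $[1/K,K]$. The proofs of Lemmas 1–3 and Proposition 1 apply with $S=E$, $M=K$ and $\delta=1/K$, since compactness and continuity served only to produce these constants. Thus Theorem 1 holds uniformly over $\mathscr C_K$, and Lemma 7 and (13) give the first assertion.

For the converse, move a maximizer in (21) slightly towards $(1/2,1/2)$. This gives a positive two-state chain with cost $c_0(i)=i$, with $\chi>\chi'$, and with density ratios strictly less than $K$. For $m_0$ large, the problem (16) built on this chain belongs to $\mathscr C_K$. Theorem 2 and (13) complete the proof. ∎

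## REFERENCES

[1] D. Batenkov, L. Demanet and H. N. Mhaskar, *Stable soft extrapolation of entire functions*, Inverse Problems 35 (2019), 015011.

[2] V. S. Borkar, *Q-learning for risk-sensitive control*, Math. Oper. Res. 27 (2002), pp. 294–311.

[3] G. B. Di Masi and Ł. Stettner, *Risk-sensitive control of discrete-time Markov processes with infinite horizon*, SIAM J. Control Optim. 38 (1999), pp. 61–78.

[4] N. G. Duffield, J. T. Lewis, N. O'Connell, R. Russell and F. Toomey, *Entropy of ATM traffic streams: a tool for estimating QoS parameters*, IEEE J. Sel. Areas Commun. 13 (1995), pp. 981–990.

[5] K. Duffy and A. P. Metcalfe, *The large deviations of estimating rate functions*, J. Appl. Probab. 42 (2005), pp. 267–274.

[6] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Risk sensitive adaptive control of discrete time Markov processes*, Probab. Math. Statist. 21 (2001), pp. 493–512.

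[7] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Interscience, New York 1963.

[8] E. Even-Dar, S. Mannor and Y. Mansour, *Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems*, J. Mach. Learn. Res. 7 (2006), pp. 1079–1105.

[9] P. Gonnet, S. Güttel and L. N. Trefethen, *Robust Padé approximation via SVD*, SIAM Rev. 55 (2013), pp. 101–117.

[10] Y. Hu and S. Wager, *Off-policy evaluation in partially observed Markov decision processes under sequential ignorability*, Ann. Statist. 51 (2023), pp. 1561–1585.

[11] C. A. León and F. Perron, *Optimal Hoeffding bounds for discrete reversible Markov chains*, Ann. Appl. Probab. 14 (2004), pp. 958–970.

[12] M. Pollicott and O. Jenkinson, *Computing invariant densities and metric entropy*, Comm. Math. Phys. 211 (2000), pp. 687–703.

[13] C. M. Rohwer, F. Angeletti and H. Touchette, *Convergence of large-deviation estimators*, Phys. Rev. E 92 (2015), 052104.

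[14] A. Sekhari, C. Dann, M. Mohri, Y. Mansour and K. Sridharan, *Agnostic reinforcement learning with low-rank MDPs and rich observations*, Adv. Neural Inf. Process. Syst. 34 (2021).
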